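# The Price of Unknown Capacities in Multiple-Play Bandits with Shareable Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A shareable arm of capacity $m$ that receives $a$ plays pays $\min\{a,m\}X$, where $X\in[0,1]$ has an unknown law with mean $\mu$. Existing bounds charge order $m^2/\mu^2$ explorations for learning $m$. We treat the capacity as a scale parameter and ask what it costs in the worst case over the law of $X$. For large $m$, the minimax sample complexity is $(8+o(1))\,m^2\log(1/\delta)/I(\mu)$. Here $I(\mu)$ is given by zeros of Bessel functions and has order $\mu/(1-\mu)^2$. In regret, the cost stays bounded however small the means are. When the last optimal arm has spare capacity, each better arm adds exactly $P(m)\log T$ in the worst case. The number $P(m)$ is the best constant in an inequality for the divergence between a random variable and a multiple of it, and $P(m)\sim 2m^2/j_0^2\approx0.346\,m^2$, where $j_0$ is the first zero of $J_0$.

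## 1 Introduction

In a multi-armed bandit, a learner chooses repeatedly among $K$ arms with unknown reward laws. The multiple-play version (Anantharam et al., 1987) gives the learner $N$ plays in each time slot. Wang, Xie and Lui (2022a) let several plays share an arm, as tasks share a server or users share a channel. Arm $k$ has an unknown capacity $m_k$ and a random per-load reward $X_k$ with mean $\mu_k$, and $a$ plays on it earn $\min\{a,m_k\}X_k$.

Their algorithm, OrchExplore, estimates a capacity by a ratio of two sample means. Its guarantees contain the factor $m_k^2/\mu_k^2$, which diverges as the mean vanishes. But the capacity multiplies the whole random variable. If $X_k$ is known to be Bernoulli, one nonzero reward at full load reveals it. A law that resembles its own multiples hides it much better. This raises a question: *which reward law hides a capacity best, and how much does it then cost to learn the capacity?*

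To state the answers, order the arms by decreasing mean. The optimal action is $(m_1,\dots,m_{L-1},\bar m_L,0,\dots,0)$, where $1\le\bar m_L\le m_L$. Let $j_\alpha$ be the first positive zero of the Bessel function $J_\alpha$, and define

$$
I(\mu)=\sup_{\alpha\ge0}\{\mu j_\alpha^2-\alpha^2\},
\qquad
C_0=\sum_{k>L}\frac{\mu_L-\mu_k}{\mathrm{kl}(\mu_k,\mu_L)} .
$$

Here $\mathrm{kl}$ is the Bernoulli divergence, and $C_0\log T$ is the usual cost of ruling out suboptimal arms. Up to absolute constants, $I(\mu)$ equals $\mu/(1-\mu)^2$ (Appendix A).

We first find the best constant $P(m)$ in the inequality

$$
\mathbb EX\le P(m)\,\mathrm{KL}\big(\tfrac m{m+1}X\,\big\|\,X\big),\qquad X\in[0,1],
$$

and show that $P(m)\sim2m^2/j_0^2$. (Section 4.1)

We then prove that learning a capacity $m<N$ with confidence $1-\delta$ can require $8m^2\,\mathrm{kl}(\delta,1-\delta)/I(\mu)$ explorations. An estimator based on betting attains this bound, including its constant, as $\delta\to0$ and then $m\to\infty$. (Sections 4.2 and 5)

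Finally, we give an algorithm, ScaleBet, whose regret is at most

$$
\Big(C_0+\sum_{k<L}P(m_k)+o(1)\Big)\log T
$$

whenever $\bar m_L<m_L$. For every such capacity vector, the sum cannot be reduced. If the means are also fixed, the worst-case cost of arm $k$ is $(2+o(1))\,m_k^2\mu_k/I(\mu_k)$ for large $m_k$, which has order $m_k^2(1-\mu_k)^2$. When $\bar m_L=m_L$, our upper bound has one more term, which is also free of the means. (Sections 4.3, 6 and 7)

## 2 Related Works

The closest work is Wang et al. (2022a). For bounded rewards they prove a sample complexity of $O(m^2\mu^{-2}\log(1/\delta))$. Their regret bound charges each arm $k<L$ the amount $49w_km_k^2\mu_k^{-2}\log T$, where $w_k\ge\mu_1$ bounds the cost of an exploration. Their lower bounds for learning capacities cover only Gaussian rewards. The one for sample complexity assumes $\mu^2\ge2m^2\sigma^2$, and it is then at most $\frac12\log(1/4\delta)$.

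Li, Xie and Lian (2025) obtain matching bounds for a variant with scarce capacity. To our knowledge, the remark that the variance also carries information about the capacity comes from that line of work, which sets this information aside by making the noise additive. Decentralized versions appear in Wang et al. (2022b) and, with zero reward on overload, in Hu and Pacchiano (2026). We know of no earlier sharp bound for the original model with an unknown bounded law.

Several of our tools are borrowed. The changes of measure follow Graves and Lai (1997) and Kaufmann et al. (2016). Guessing an instance and then verifying the guess is a standard route to asymptotic optimality (Combes et al., 2017; Dong and Ma, 2023). Testing two samples by betting on a random label follows Lhéritier and Cazals (2018); see also Shekhar and Ramdas (2024). Finding a least favorable law by minimizing Fisher information goes back to Huber (1964). Describing a best constant by the breakdown of a recursion resembles de Bruijn's (1963) treatment of Carleman's inequality. Our contribution is to identify the extremal laws and bets for capacities, and the sharp bounds that follow from them.

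## 3 Model Formulation

There are $K>N\ge2$ arms. Arm $k$ has a capacity $m_k\in[N]$ and a per-load reward $X_k\in[0,1]$, drawn independently across arms and slots. In each of $T$ slots the learner chooses nonnegative integer *loads* $\mathbf a=(a_1,\dots,a_K)$ that sum to $N$. For each arm it observes

$$
R_k=\min\{a_k,m_k\}X_k .
$$

The learner knows $T$, but neither the capacities nor the laws. With $f(\mathbf a)=\sum_k\min\{a_k,m_k\}\mu_k$, the regret is $\mathrm{Reg}(T)=\sum_{t\le T}(\max f-f(\mathbf a_t))$. An algorithm is *consistent* if $\mathbb E\,\mathrm{Reg}(T)=o(T^\varepsilon)$ for every instance and every $\varepsilon>0$.

An instance is *regular* if, after relabeling, $1>\mu_1>\dots>\mu_K>0$. Put

$$
L=\min\Big\{n:\sum_{k\le n}m_k\ge N\Big\},\qquad \bar m_L=N-\sum_{k<L}m_k .
$$

The unique optimal action is then $\mathbf a^*=(m_1,\dots,m_{L-1},\bar m_L,0,\dots,0)$. The capacity vector $\mathbf m$ is *slack* if $\bar m_L<m_L$, and *tight* otherwise.

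In the single-arm problem, an *exploration* pulls the arm with any load in $[N]$. An estimator explores adaptively, stops after $\tau$ explorations, and names a capacity. For $\delta\le1/2$, it is *$\delta$-correct* if it stops almost surely and errs with probability at most $\delta$, for every capacity and every law on $[0,1]$ with positive mean.

We write

$$
q_m=\frac m{m+1},\qquad D_m(X)=\mathrm{KL}(q_mX\,\|\,X),
$$

where the divergence is between the two laws. The symbol $o_m(1)$ denotes a function of an arm's capacity $m$ and mean $\mu$ alone that tends to $0$ as $m\to\infty$ with $\mu$ fixed.

## 4 Fundamental Limits

### 4.1 A Sharp Dilation Inequality

Fix $m\ge1$ and write $q=q_m$. For $x\ge0$, define

$$
F_0(x)=0,\qquad F_{n+1}(x)=x-\log\big(1-F_n(qx)\big), \tag{1}
$$

with value $+\infty$ if $F_n(qx)\ge1$. By induction, each $F_n$ with $n\ge1$ is a convex continuous map into $[0,\infty]$, with $F_n(0)=0$ and $F_n(x)\ge x$. It is also nondecreasing in $x$, $n$ and $m$. So $F_n(x)=1$ has a unique root $x_n$, and $x_n$ decreases to a limit $\kappa_m$. Define

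$$
P(m)=1/\kappa_m,\qquad P(0)=0 .
$$

The function $P$ is nondecreasing.

**Theorem 4.1 (Dilation Inequality).**

(a) Every $X\in[0,1]$ satisfies $D_m(X)\ge\kappa_m\,\mathbb EX$.

(b) For every $\varepsilon>0$ and all sufficiently small $\mu>0$, some $X\in[0,1]$ with mean $\mu$ satisfies $D_m(X)\le(\kappa_m+\varepsilon)\mu$.

(c) We have $2m^2/j_0^2\le P(m)\le2(m+1)^2$ and $P(m)/m^2\to2/j_0^2$.

*Proof.* Part (c) is proved in Appendix B.

**Step 1: construct a test function.** For $x\in[0,1]$, let $v_m(x)=\lim_nF_n(\kappa_mx)$. Convexity and $F_n(\kappa_m)\le1$ give $0\le v_m(x)\le x$. In particular $v_m(qx)\le q<1$, so we may pass to the limit in (1):

$$
v_m(x)+\log\big(1-v_m(qx)\big)=\kappa_mx . \tag{2}
$$

**Step 2: prove (a).** For bounded $v\le1$, apply the Donsker–Varadhan inequality to $\log(1-v)$ and use $\log y\le y-1$. This gives

$$
D_m(X)\ge\mathbb E\big[v(X)+\log(1-v(qX))\big]. \tag{3}
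$$

Take $v=v_m$ and use (2).

**Step 3: prove (b).** Fix $n$ and put $y_i=F_{n-i}(q^ix_n)$ for $0\le i\le n$. Then $y_0=1$ and $y_n=0$. For $i<n$ we have $y_{i+1}<1$ and

$$
\log(1-y_{i+1})=x_nq^i-y_i .
$$

Fix $\rho\in(0,1)$ and a small $p>0$. Let $X$ take the value $q^i$ with probability

$$
p_i=p\prod_{l=i+1}^n(1-y_l)\quad(0\le i\le n),\qquad p_i=p\rho^{\,i-n}\quad(i>n),
$$

and put the remaining mass at $0$. With $p_{-1}=0$, we have $p_iy_i=p_i-p_{i-1}$ for $i\le n$. Hence $\sum_{i<n}p_iy_i=p$, and

$$
D_m(X)=\sum_{i\ge0}p_i\log\frac{p_i}{p_{i+1}}
=x_n\sum_{i<n}p_iq^i+p\Big(\frac{\log(1/\rho)}{1-\rho}-1\Big).
$$

Since $\mathbb EX\ge pq^n$,

$$
\frac{D_m(X)}{\mathbb EX}\le x_n+q^{-n}\Big(\frac{\log(1/\rho)}{1-\rho}-1\Big).
$$

Choose $n$ large and then $\rho$ close to $1$. The mean is proportional to $p$, so every sufficiently small mean occurs. ∎

### 4.2 Sample Complexity Lower Bound

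For a prescribed mean we use a second family of laws. For $\alpha>0$, let $Y_\alpha$ have density proportional to

$$
J_\alpha(j_\alpha\sqrt x)^2/x,\qquad 0<x<1,
$$

and let $\mu(\alpha)$ be its mean. The next lemma is proved in Appendix A.

**Lemma 4.2 (Bessel Laws).** The mean $\mu(\alpha)$ takes every value in $(0,1)$ and tends to $1$ as $\alpha\to\infty$. Let $\nu_0$ and $\nu_1$ be the laws of $Y_\alpha$ and $q_mY_\alpha$, and put $\nu_w=(1-w)\nu_0+w\nu_1$. For all $m\ge1$ and $w\in[0,1]$,

$$
(1-w)\mathrm{KL}(\nu_0\|\nu_w)+w\,\mathrm{KL}(\nu_1\|\nu_w)\le\frac{I(\mu(\alpha))}{8m^2}, \tag{4}
$$

$$
D_m(Y_\alpha)\le\Big(1+\frac\alpha{2m}\Big)\frac{\mu(\alpha)j_\alpha^2-\alpha^2}{2m^2}. \tag{5}
$$

**Theorem 4.3 (Sample Complexity Lower Bound).** For every $m<N$ and $\mu\in(0,1)$, there is an arm with capacity $m$ and mean $\mu$ on which every $\delta$-correct estimator satisfies

$$
\mathbb E\tau\ge\frac{8m^2}{I(\mu)}\,\mathrm{kl}(\delta,1-\delta).
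$$

*Proof.* **Step 1: choose an alternative.** Take $X=Y_\alpha$ with $\mu(\alpha)=\mu$, and assume $0<\mathbb E\tau<\infty$. Define $w$ so that $w\,\mathbb E\tau$ is the expected number of explorations with load above $m$. The alternative arm has capacity $m+1$ and per-load law $\nu_w$.

**Step 2: compute the divergence.** An exploration with load at most $m$ contributes $\mathrm{KL}(\nu_0\|\nu_w)$. A larger load contributes $\mathrm{KL}(\nu_1\|\nu_w)$, as dividing the reward by $m+1$ shows. By the chain rule and (4), the divergence between the two stopped histories is at most $\mathbb E\tau\cdot I(\mu)/(8m^2)$.

**Step 3: apply data processing.** The output is $m$ with probability at least $1-\delta$ on the first arm and at most $\delta$ on the second. So the divergence is at least $\mathrm{kl}(\delta,1-\delta)$. ∎

### 4.3 Regret Lower Bound

The optimal action reveals the law of $m_kX_k$ for $k<L$, but it does not separate the two factors. To do so, the learner may have to both overload and underload the arm.

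**Lemma 4.4.** Consider a regular instance whose arms $k>L$ are Bernoulli. Let $\lambda=\mu_L$; in the tight case, $\lambda=\mu_{L+1}$ is also allowed. Let $\mathcal U$ be the set of arms with $a_k^*=m_k\ge2$ and $X_k\le q_{m_k-1}$ almost surely. Every consistent algorithm satisfies

$$
\liminf_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}(T)}{\log T}\ge
\sum_{k>L}\frac{\lambda-\mu_k}{\mathrm{kl}(\mu_k,\mu_L)}
+\sum_{k<L}\frac{\lambda}{D_{m_k}(X_k)}
+\sum_{k\in\mathcal U}\frac{\mu_k-\lambda}{D_{m_k-1}(X_k)} .
$$

*Proof.* **Step 1: split the regret by arm.** Put $c_k(a)=\mu_k\min\{a,m_k\}-\lambda a$. The load $a_k^*$ maximizes $c_k$, and

$$
f(\mathbf a^*)-f(\mathbf a)=\sum_k\big(c_k(a_k^*)-c_k(a_k)\big).
$$

The $k$th summand is at least $\lambda-\mu_k$ if $k>L$ and $a_k\ge1$. It is at least $\lambda$ if $k<L$ and $a_k>m_k$. It is at least $\mu_k-\lambda$ if $k\in\mathcal U$ and $a_k<m_k$.

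**Step 2: count these slots.** Suppose $\mathbf a^*$ is suboptimal in some alternative instance. Consider the event that $\mathbf a^*$ is played in at least half of the slots. By consistency, it has probability $1-o(T^{\varepsilon-1})$ in the true instance and $o(T^{\varepsilon-1})$ in the alternative. By data processing, the divergence between the histories is at least $(1-o(1))\log T$. We use three kinds of alternative, each of which changes one arm.

* For $k>L$, raise the Bernoulli mean to $\mu'>\mu_L$. Each slot with $a_k\ge1$ contributes $\mathrm{kl}(\mu_k,\mu')$. Then let $\mu'\downarrow\mu_L$.
* For $k<L$, raise the capacity to $m_k+1\le N$. Moving a play from $L$ to $k$ now improves $\mathbf a^*$. Only slots with $a_k>m_k$ contribute, and each contributes $D_{m_k}(X_k)$.
* For $k\in\mathcal U$, use capacity $m_k-1$ and per-load reward $X_k/q_{m_k-1}$. Now $\mathbf a^*$ wastes a play that arm $K$ could use. Only slots with $1\le a_k<m_k$ contribute, and each contributes $D_{m_k-1}(X_k)$.

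Each alternative bounds an expected number of slots from below. Multiply these numbers by the costs in Step 1 and add. ∎

**Theorem 4.5 (Regret Lower Bound).** Fix any capacity vector $\mathbf m$.

(a) For every $\varepsilon>0$, there is a regular instance with capacities $\mathbf m$ on which every consistent algorithm satisfies

$$
\liminf_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}(T)}{\log T}\ge C_0+(1-\varepsilon)\sum_{k<L}P(m_k).
$$

(b) For every regular vector of means, there is an instance with these means and capacities on which the same limit is at least

$$
C_0+\sum_{k<L}\big(2-o_m(1)\big)\frac{m_k^2\mu_k}{I(\mu_k)} .
$$

*Proof.* Make the arms $k\ge L$ Bernoulli and apply Lemma 4.4 with $\lambda=\mu_L$.

For (a), give the arms $k<L$ the laws of Theorem 4.1(b). Choose their means small and distinct, with every ratio $\mu_L/\mu_k$ close to $1$. The second sum in the lemma then comes arbitrarily close to $\sum_{k<L}P(m_k)$.

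For (b), consider an arm $k<L$ with $\mu_k<q_{m_k-1}$. This holds for all large $m_k$, and other arms may be given any law. Take $X_k=q_{m_k-1}Y_\alpha$ with $\mu(\alpha)=\mu_k/q_{m_k-1}$, so that $k\in\mathcal U$. As $m_k\to\infty$, the parameter $\alpha$ stays bounded by Lemma 4.2. The divergences do not change under scaling, and $I$ is continuous. Hence (5) bounds both $D_{m_k}(X_k)$ and $D_{m_k-1}(X_k)$ by $(1+o_m(1))I(\mu_k)/(2m_k^2)$. The two numerators for arm $k$ add up to $\mu_k$. ∎

## 5 Learning Reward Capacity

We test a claim about a capacity by choosing the load with a coin and betting on the coin from the reward. The reward is normalized so that it is independent of the coin if the claim is false.

Let $(\xi_i,Z_i)$ be i.i.d. pairs, where $\xi_i$ is Bernoulli with mean $w\le1/2$. A *score* is a function $v$ with values in $[-1/w,1]$. Its wealth after $n$ observations is

$$
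W_n(v)=\prod_{i\le n}\big(1+(w-\xi_i)v(Z_i)\big).
$$

A *test* with a finite score set $V$ and level $\eta$ *passes* as soon as some $v\in V$ has wealth at least $|V|/\eta$.

**Lemma 5.1 (Betting Test).** If $Z_i$ is independent of $\xi_i$, the test passes with probability at most $\eta$. If some $v\in V$ has growth rate $g=\mathbb E\log W_1(v)>0$, the expected number of observations until it passes is at most $\log(|V|/(\eta w))/g$.

*Proof.* Each factor lies in $[0,1/w]$. Under independence it has mean $1$, so Ville's inequality and a union bound give the first claim. For the second, stop $\log W_n(v)$ when it first reaches $\log(|V|/\eta)$. The overshoot is at most $\log(1/w)$, and Wald's identity applies. ∎

For an integer $B\ge1$, the score set $V_a$ consists of the following functions, all set to $0$ outside $[0,1]$:

* the *sharp score* $v_a$ from (2);
* the *linear score* $x/(a+1)$;
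* $B$ *Bessel scores* $s_{\alpha,\theta}(x)/(a+1)$, clipped to $[-1,1]$, where
$$
s_{\alpha,\theta}(x)=-\frac{zJ_\alpha'(z)}{J_\alpha(z)},\qquad z=\theta\sqrt x .
$$

The Bessel scores use the first $B$ entries of a fixed enumeration of the rational pairs with $\alpha\ge0$ and $0<\theta<j_\alpha$.

**Lemma 5.2 (Growth Rates).** Let $Z=q_a^{\,\xi}X$, where $X\in[0,1]$ has mean $\mu$ and is independent of $\xi$.

(a) The sharp score has $g\ge w(1-w)(\kappa_a-w/2)\mu$.

(b) For $w=1/2$, the linear score has $g\ge\mu/(9(a+1)^2)$.

(c) There are $a_0$ and $C$, depending only on $(\alpha,\theta)$, such that for $a\ge a_0$ the Bessel score has

$$
g\ge\frac{w(1-w)}{2(a+1)^2}\Big(\theta^2\mu-\alpha^2-\frac Ca\Big).
$$

If $\alpha=0$, the term $C/a$ may be replaced by $C\mu/a$.

The proof is in Appendix B.

**Guessing the capacity.** Following Wang et al. (2022a), we compare loads $1$ and $N$. A *survey* explores once at each of them. After $n$ surveys, let $\hat\mu$ and $\hat\nu$ be the two sample means. The guess $\hat m$ is the element of $[N]$ nearest to $\hat\nu/\hat\mu$, or $1$ if $\hat\mu=0$. If $\hat\mu$ and $\hat\nu/m$ are both within $\mu/(6m)$ of $\mu$, then $|\hat\nu/\hat\mu-m|\le2/5$. The multiplicative Chernoff bound therefore gives

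$$
\mathbb P(\hat m\ne m)\le4\exp\big(-n\mu/(108m^2)\big). \tag{6}
$$

**The estimator.** Put $B=\lceil\sqrt{\log(1/\delta)}\,\rceil$. Each *cycle* makes one survey and then spends $B$ explorations on the current guess $a=\hat m$. In each of these, a fair coin chooses between the loads $a^-=\max\{a-1,1\}$ and $a^+=\min\{a+1,N\}$. The reward $R$ feeds two tests at level $\delta/(a(a+1))$.

* If $a<N$, the *upper test* uses $\xi=\mathbf 1\{\text{load}=a^+\}$, $Z=R/\text{load}$, and the scores $V_a$.
* If $a>1$, the *lower test* uses $\xi=\mathbf 1\{\text{load}=a^-\}$, $Z=R/a$, and the scores $V_{a-1}$.

Each value of $a$ keeps its data across cycles. The estimator outputs $a$ once all the tests for $a$ have passed.

**Theorem 5.3 (Sample Complexity Upper Bound).** The estimator is $\delta$-correct. On every arm with capacity $m$ and mean $\mu\in(0,1)$, it has $\mathbb E\tau=O(m^2\mu^{-1}\log(m/\delta))$ with an absolute constant, and

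$$
\limsup_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}\le\big(8+o_m(1)\big)\frac{m^2}{I(\mu)} .
$$

*Proof.* **Step 1: bound the error.** If $a<m$, the upper test sees $Z=X$. If $a>m$, the lower test sees $Z=mX/a$. In both cases $Z$ is independent of the coin. By Lemma 5.1, the error probability is at most $\sum_a\delta/(a(a+1))\le\delta$.

**Step 2: count the explorations.** Let $n_0$ be the number of cycles with a wrong guess. By (6), $\mathbb En_0\le432m^2/\mu$. Let $\sigma_+$ and $\sigma_-$ be the numbers of observations that the two tests for $a=m$ need, with $0$ for an absent test. Then

$$
\tau\le(B+2)(n_0+1)+(1+2/B)\max\{\sigma_+,\sigma_-\}. \tag{7}
$$

These tests see $Z=q_m^{\,\xi}X$ and $Z=q_{m-1}^{\,\xi}X$, respectively. Lemmas 5.1 and 5.2(b) give the first bound, and show that the estimator stops for every $\mu>0$.

**Step 3: take limits.** Fix a rational pair with $\theta^2\mu>\alpha^2$. Its score is included once $\delta$ is small. By Lemma 5.2(c), its growth rates in the two tests satisfy

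$$
g_\pm\ge\frac{\theta^2\mu-\alpha^2-o_m(1)}{8m^2},
$$

which is positive for large $m$. The passage times of this score bound $\sigma_\pm$ from above. Divided by $\log(1/\delta)$, they converge almost surely to $1/g_\pm$ by the strong law. They also converge in $L^1$, by the Wald bound and Scheffé's lemma. So (7) bounds the limit in the theorem by $\max\{1/g_+,1/g_-\}$. Finally, the supremum of $\theta^2\mu-\alpha^2$ over the rational pairs is $I(\mu)$. ∎

**Remark 5.4.** As (6) shows, the step from $1/\mu^2$ to $1/\mu$ needs only a better concentration bound. The Bessel scores supply the factor $(1-\mu)^2$ and the constant that matches Theorem 4.3.

## 6 The ScaleBet Algorithm

In the bandit problem, one of the two loads in each test is the guessed optimal load, which is free if the guess is right. The other is reached by a rare *probe* that moves a single play, as in the parsimonious exploration of Wang et al. (2022a). From now on, put

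$$
B=1+\lceil(\log T)^{1/3}\rceil,\qquad w=1/B,\qquad\Lambda=\log(TB^8).
$$

### 6.1 The Guess and Its Checks

A survey now takes $2K$ slots and samples every arm at loads $1$ and $N$, with leftover plays placed on another arm. The surveys give $\hat\mu_k$ and $\hat m_k$ as in Section 5. Rank the arms by $\hat\mu_k$ and fill their guessed capacities in that order. Call the resulting action $\hat{\mathbf a}$, and let $\ell$ be the last arm it uses. Let $r=\ell$ if $\hat a_\ell<\hat m_\ell$. Otherwise let $r$ be the arm ranked just after $\ell$.

**Capacity checks.** The guess requires the following betting tests, each at level $1/T$. A slot devoted to one of them is a probe ($\xi=1$) with probability $w$, and plays $\hat{\mathbf a}$ otherwise.

| Check | Arms $k$ | Claim | Probe moves a play | $Z$ | Scores |
|---|---|---|---|---|---|
| Upper | ranked before $\ell$ | $m_k\le\hat a_k$ | from $\ell$ to $k$ | $R_k/\text{load}$ | $V_{\hat a_k}$ |
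| Lower | ranked before $r$, with $\hat a_k\ge2$ | $m_k\ge\hat a_k$ | from $k$ to $r$ | $R_k/\hat a_k$ | $V_{\hat a_k-1}$ |
| Record | $k=\ell$, if $r=\ell$ | $m_k>\hat a_k$ | from the top arm to $k$ | $R_k$ | $-B\,\mathbf 1\{z>b\}$ |

In the last row, $b$ ranges over the first $B$ positive rationals in a fixed enumeration. That probe is possible because $\hat a_\ell<\hat m_\ell\le N$, so $\ell$ is not the top arm. In every row, $Z$ is independent of $\xi$ if the claim is false.

**Order checks.** The guess also requires an order check for each $k\ne\ell$. Its slots play $\hat{\mathbf a}$, with one exception: if $\hat a_k=0$, every $B$th slot is a probe that moves a play from $\ell$ to $k$.

The check records the reward per play of $\ell$ in its non-probe slots, and that of $k$ whenever it pulls $k$. For a sample of size $n$ and mean $\bar z$, it forms the interval $\{y:n\,\mathrm{kl}(\bar z,y)\le\Lambda\}$. If $\hat a_k>0$, it passes once the interval of $k$ lies strictly above that of $\ell$. If $\hat a_k=0$, it passes once that interval lies strictly below.

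A check is identified by its type and by the arms it observes with their loads in $\hat{\mathbf a}$. It uses only its own slots and keeps its data when the guess changes. An arm's reward depends only on its own load, so the law of a check's data does not depend on the rest of the guess.

### 6.2 The Detail of ScaleBet

**Algorithm 1 (ScaleBet).** Repeat the following cycle at most $B^6$ times.

1. Make one survey and update the guess.
2. For each of the next $B^2$ slots: if all checks required by the guess have passed, play $\hat{\mathbf a}$ until time $T$. Otherwise, devote the slot to a required check that has not passed.

If all $B^6$ cycles are completed, play the current $\hat{\mathbf a}$ until time $T$.

## 7 Regret Analysis of ScaleBet

**Theorem 7.1 (Regret Upper Bound).** ScaleBet is consistent. There is a function $p$ with

$$
p(m,\mu)\le P(m),\qquad p(m,\mu)\le\big(2+o_m(1)\big)\frac{m^2\mu}{I(\mu)},
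$$

such that on every regular instance

$$
\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}(T)}{\log T}\le C_0+\sum_{k<L}p(m_k,\mu_k)+\mathbf 1\{\bar m_L=m_L\}\sum_{k\le L}P(m_k-1).
$$

*Proof.* Constants in this proof may depend on the instance.

**Step 1: show that the final action is optimal.** There are $O(K^2N^2)$ possible checks. By Lemma 5.1, each false capacity claim passes with probability at most $1/T$. By the Chernoff–Hoeffding bound, an interval misses its mean with probability at most $2e^{-\Lambda}$ at each of at most $B^8$ sample sizes. So with probability $1-O(1/T)$, no false capacity claim passes and every interval covers its mean.

Suppose that, on this event, all checks of a guess pass. Then $\hat a_k=m_k$ for the arms ranked before $\ell$, and $\hat a_\ell\le m_\ell$. The samples in the order checks therefore have means $\mu_k$ and $\mu_\ell$. Thus the arms before $\ell$ are better than $\ell$ and the unused arms are worse, so $\hat{\mathbf a}$ is optimal.

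Call a guess *accurate* if $\hat m_k=m_k$ whenever $\mu_k>0$, and $\hat\mu_i>\hat\mu_k$ whenever $\mu_i>\mu_k$. An accurate guess gives an optimal action. By (6) and Hoeffding's inequality, the $n$th guess is inaccurate with probability at most $Ce^{-cn}$. Since $B^6\ge\log^2T$, the guess in the last possible cycle is inaccurate with probability $o(1/T)$.

The final action thus costs $O(1)$ in expectation. The cycles last $O(B^8)$ slots in total, so the algorithm is consistent.

From now on the instance is regular. Every accurate guess then has $\hat{\mathbf a}=\mathbf a^*$ and requires the same checks. Under an accurate guess, the slots of these checks cost nothing unless they are probes.

**Step 2: bound the order checks.** Let $k>L$ and $0<3\varepsilon<\mu_L-\mu_k$. After $n$ probes, the check has $n$ samples of $k$ and $n(B-1)$ samples of $L$. Suppose that

$$
n>\Lambda/\mathrm{kl}(\mu_k+\varepsilon,\mu_L-2\varepsilon).
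$$

For large $T$, Pinsker's inequality puts the interval of $L$ within $\varepsilon$ of its sample mean. The check has then passed unless one of the two sample means is off by more than $\varepsilon$. That has probability at most $4e^{-2n\varepsilon^2}$, which is summable in $n$.

Letting $\varepsilon\to0$, the expected number of probes is at most $(1+o(1))\log T/\mathrm{kl}(\mu_k,\mu_L)$. Each costs $\mu_L-\mu_k$, so together these checks contribute $C_0$. For $k<L$, the check makes no probes. By the inequalities of Pinsker and Hoeffding, it passes after $O(\log T)$ slots in expectation.

**Step 3: bound the Upper and Lower checks.** These see $Z=q_a^{\,\xi}X_k$, with $a=m_k$ and $a=m_k-1$ respectively. Divide the bounds in Lemma 5.2(a) and (c) by $w$ and let $w\to0$. Let $\gamma_a(\mu)$ be the supremum of the resulting limits, over the sharp score and all rational pairs with $a_0\le a$. Then

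$$
\gamma_a(\mu)\ge\kappa_a\mu,\qquad\liminf_{a\to\infty}2a^2\gamma_a(\mu)\ge I(\mu).
$$

By Wald's identity, a check's expected number of probes is $w$ times its expected number of slots. Every fixed score is included for large $T$. So Lemma 5.1 bounds the expected number of probes by $(1+o(1))\log T/\gamma_a(\mu_k)$.

An Upper probe costs $\mu_L$. In the slack case, a Lower probe costs $\mu_k-\mu_L$. These costs add up to $\mu_k$, so arm $k<L$ contributes at most $p(m_k,\mu_k)$, where

$$
p(m,\mu):=\frac{\mu}{\min\{\gamma_m(\mu),\gamma_{m-1}(\mu)\}},\qquad\gamma_0:=\infty .
$$

Both stated bounds on $p$ follow, since $P$ is nondecreasing.

In the tight case, a Lower probe on an arm $k\le L$ costs a further $\mu_L-\mu_{L+1}\le\mu_k$. This adds at most $\sum_{k\le L}P(m_k-1)$.

**Step 4: bound the Record check.** This check occurs only in the slack case. Let $u>0$ be the essential supremum of $X_L$, and fix a rational $b$ with $\bar m_Lu<b<(\bar m_L+1)u$. The reward of arm $L$ exceeds $b$ only on a probe, and then with some fixed probability $\pi>0$. Each such reward multiplies the wealth of the score for $b$ by $B$, and other rewards leave it unchanged. Its growth rate is therefore $w\pi\log B$. By Lemma 5.1, the expected number of probes is $O(\log T/\log B)=o(\log T)$.

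**Step 5: bound the remaining slots.** The expected number of inaccurate cycles is $O(1)$. They cost $O(B^2)=o(\log T)$ in total.

Every accurate cycle, except possibly the last, spends $B^2$ slots on the checks in Steps 2–4. These checks need $O(B\log T)$ slots in expectation. So the expected number of accurate cycles is $O(1+\log T/B)$, and their surveys cost $o(\log T)$. Adding the five steps proves the theorem. ∎

Define the *price of unknown capacities* as

$$
\Pi(\mathbf m)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\Big(\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}(T)}{\log T}-C_0\Big).
$$

The infimum is over consistent algorithms, and the supremum is over regular instances with capacities $\mathbf m$. Theorems 4.5(a) and 7.1 give the following.

**Corollary 7.2.** For every slack capacity vector,

$$
\Pi(\mathbf m)=\sum_{k<L}P(m_k).
$$

For every tight capacity vector,

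$$
\sum_{k<L}P(m_k)\le\Pi(\mathbf m)\le\sum_{k<L}P(m_k)+\sum_{k\le L}P(m_k-1).
$$

In particular, if all capacities equal $1$ but the learner does not know it, the price is exactly $(N-1)P(1)$.

**Remark 7.3.** Some extra term is necessary in the tight case. Let $m_1=N$, so that $L=1$. Take $X_1=q_{N-1}X$, where $X$ is nearly extremal for $D_{N-1}$, and let the other means tend to $0$. Lemma 4.4 with $\lambda=\mu_2$ gives a regret constant approaching $q_{N-1}P(N-1)$, while $C_0$ is eventually at most $K$. Hence $\Pi(\mathbf m)\ge q_{N-1}P(N-1)-K$.

## 8 Evaluation

We compare guarantees numerically and report no simulations. Recursion (1) gives the following approximate prices.

| Capacity $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Price $P(m)$ | 2.43 | 4.64 | 7.58 | 11.24 |

The main experiment of Wang et al. (2022a) has $N=7$. Its three best arms have means $0.9,0.8,0.7$ and capacities $2,4,3$, so it is slack. The capacity terms in the bound for OrchExplore add up to about $5776\log T$. Theorem 7.1 replaces them by $(P(2)+P(4))\log T\approx15.9\log T$. If all means are divided by $10$, the first figure grows tenfold and the second does not change. Both bounds have the same term $C_0\log T$.

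## 9 Conclusion

With bounded rewards, an arm with a small mean can take long to reveal its capacity, but probing it is proportionally cheap. The dilation inequality shows that these two effects balance at the price $P(m)$. For a fixed mean and a large capacity, the Bessel laws give the sharp constants for both sample complexity and regret.

Our regret bounds are asymptotic in $T$, with lower-order terms that depend on the instance. We have not determined the exact price for a general tight capacity vector.

## A Proofs for the Bessel Laws

We use the following facts for $\alpha\ge0$ (Watson, 1944). The function $J_\alpha$ satisfies

$$
\Big(z\frac d{dz}\Big)^2J_\alpha=(\alpha^2-z^2)J_\alpha,
\qquad
J_\alpha(z)=\frac{(z/2)^\alpha}{\Gamma(\alpha+1)}\prod_{n\ge1}\Big(1-\frac{z^2}{j_{\alpha,n}^2}\Big), \tag{8}
$$

where $j_{\alpha,n}$ are its positive zeros. The first zero $j_\alpha$ is continuous in $\alpha$ and exceeds $\alpha$. Moreover, $(j_\alpha-\alpha)/\alpha^{1/3}$ has a finite positive limit as $\alpha\to\infty$.

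**The order of $I$.** By these facts, $j_\alpha^2-\alpha^2$ lies between two positive multiples of $1+\alpha^{4/3}$. For every $c>0$,

$$
\sup_{\alpha\ge0}\big\{c\mu(1+\alpha^{4/3})-(1-\mu)\alpha^2\big\}=c\mu+\frac{4c^3\mu^3}{27(1-\mu)^2}.
$$

Hence $I(\mu)$ has order $\mu/(1-\mu)^2$. It is finite and convex on $(0,1)$, and therefore continuous there.

*Proof of Lemma 4.2.* **Step 1: pass to the logarithmic scale.** The variable $-\log Y_\alpha$ has density $\psi^2$, where $\psi(y)$ is a positive multiple of $J_\alpha(j_\alpha e^{-y/2})$ for $y\ge0$ and is zero for $y<0$. The function $\psi$ is continuous at $0$, and both $\psi$ and $\psi'$ are $O(e^{-\alpha y/2})$. By (8), $4\psi''=(\alpha^2-j_\alpha^2e^{-y})\psi$ for $y>0$. Integration by parts gives

$$
4\int\psi'^2=\mu(\alpha)j_\alpha^2-\alpha^2 . \tag{9}
$$

Thus $\mu(\alpha)\ge\alpha^2/j_\alpha^2$, which tends to $1$ as $\alpha\to\infty$. Also

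$$
\mu(\alpha)=\frac{\int_0^\infty e^{-y}J_\alpha(j_\alpha e^{-y/2})^2\,dy}{\int_0^\infty J_\alpha(j_\alpha e^{-y/2})^2\,dy}.
$$

This is continuous for $\alpha>0$, by (8) and dominated convergence. As $\alpha\to0$, the numerator stays bounded. The denominator diverges by Fatou's lemma, because $J_0(0)=1$. So $\mu(\alpha)$ takes every value in $(0,1)$.

Multiplication by $q_m$ becomes a shift by $h=\log(1+1/m)\le1/m$. Put $\psi_h(y)=\psi(y-h)$. The Cauchy–Schwarz inequality and (9) give

$$
\int(\psi-\psi_h)^2\le h^2\int\psi'^2\le\frac{\mu(\alpha)j_\alpha^2-\alpha^2}{4m^2}. \tag{10}
$$

**Step 2: prove (4).** For $b_0,b_1\ge0$, put $M=(1-w)b_0^2+wb_1^2$. The two-point logarithmic Sobolev inequality (Diaconis and Saloff-Coste, 1996) states that

$$
(1-w)b_0^2\log\frac{b_0^2}M+wb_1^2\log\frac{b_1^2}M
\le w(1-w)\,\frac{\log(1-w)-\log w}{1-2w}\,(b_0-b_1)^2,
$$

with the coefficient extended by continuity. This coefficient is at most $\sqrt{w(1-w)}\le1/2$, because the logarithmic mean is at least the geometric mean. Take $b_0=\psi(y)$ and $b_1=\psi_h(y)$, integrate, and use (10).

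**Step 3: prove (5).** By the product in (8), $e^{\alpha y/2}\psi(y)$ is nondecreasing. So $\psi_h/\psi\le e^{\alpha h/2}$ on $y>0$. The function $\phi(t)=t^2\log t^2-t^2+1$ has $\phi(1)=\phi'(1)=0$ and $\phi''(t)=4+4\log t$. Hence $\phi(t)\le(2+\alpha h)(t-1)^2$ on $[0,e^{\alpha h/2}]$, and

$$
D_m(Y_\alpha)=\int_0^\infty\psi^2\,\phi(\psi_h/\psi)\le(2+\alpha h)\int(\psi-\psi_h)^2 .
$$

Now use (10). ∎

## B Proofs for the Scores

*Proof of Lemma 5.2.* Put $\beta=1/(a+1)$ and $q=q_a=1-\beta$. The growth rate of a score $v$ is $\mathbb EG(X)$, where

$$
G(x)=(1-w)\log\big(1+wv(x)\big)+w\log\big(1-(1-w)v(qx)\big).
$$

**Part (a).** We have $\log(1+y)\ge y-y^2/2$ for $y\ge0$. By concavity, $\log(1-(1-w)y)\ge(1-w)\log(1-y)$ for $0\le y<1$. With (2), these give

$$
G(x)\ge w(1-w)\big(\kappa_ax-wv_a(x)^2/2\big).
$$

Finally, $v_a(x)^2\le x$.

**Part (b).** Here $v(x)=\beta x$ and $\beta\le1/2$, so

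$$
2G(x)=\log\Big(1+\frac{\beta^2x}2-\frac{\beta^2qx^2}4\Big)\ge\log\Big(1+\frac{\beta^2x}4\Big)\ge\frac{2\beta^2x}9 .
$$

**Part (c).** Write $s=s_{\alpha,\theta}$. Since $\theta<j_\alpha$, the product in (8) shows that $s$ is smooth on $[0,1]$, with $s(0)=-\alpha$. The differential equation in (8) becomes

$$
2xs'(x)-s(x)^2=\theta^2x-\alpha^2 .
$$

Choose $a_0$ so that $v=\beta s$ satisfies $|v|\le1/2$ for $a\ge a_0$. Expanding both logarithms gives, uniformly in $w$ and $x$,

$$
\frac{G(x)}{w(1-w)}=v(x)-v(qx)-\frac{wv(x)^2+(1-w)v(qx)^2}2+O\big(|v(x)|^3+|v(qx)|^3\big).
$$

Moreover, $v(x)-v(qx)=\beta^2xs'(x)+O(\beta^3x)$ and $v(qx)^2=v(x)^2+O(\beta^3x)$. Therefore

$$
\frac{G(x)}{w(1-w)}=\frac{\beta^2}2(\theta^2x-\alpha^2)+O(\beta^3).
$$

If $\alpha=0$, then $s(x)=O(x)$ and the error is $O(\beta^3x)$. Taking expectations proves the claim. ∎

*Proof of Theorem 4.1(c).* By parts (a) and (b) of that theorem, $\kappa_m$ is the infimum of $D_m(X)/\mathbb EX$ over laws with positive mean.

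Dividing (5) by $\mu(\alpha)$ and letting $\alpha\to0$ gives $\kappa_m\le j_0^2/(2m^2)$.

Next, use (3) with $v(x)=1-e^{-\beta x}$ and $\beta=1/(m+1)$. The integrand is at least $\beta x-\beta^2x^2/2-\beta q_mx\ge\beta^2x/2$. Thus $\kappa_m\ge1/(2(m+1)^2)$.

Finally, fix $\theta<j_0$ and take the Bessel score with $\alpha=0$ and $a=m\ge a_0$. As $w\to0$, the ratio $\mathbb EG(X)/w$ tends to the right side of (3). Lemma 5.2(c) therefore gives

$$
\kappa_m\ge\frac{\theta^2-C/m}{2(m+1)^2}.
$$

Letting $m\to\infty$ and then $\theta\uparrow j_0$ shows that $m^2\kappa_m\to j_0^2/2$. ∎
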